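# Beyond Large SFT Weights: Sharp Thresholds for Contrastive Post-Training to Beat Success Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy can be post-trained from binary feedback by supervised fine-tuning (SFT) on its successes, known as success conditioning, or by adding a hinge loss that contrasts successes with failures. Sarangi and Sinha (2026) proved that the combined loss has higher value in contextual bandits when both the SFT weight $\lambda$ and the margin $\delta$ are large. Their threshold on $\lambda$ is unbounded over instances. We determine how much SFT weight is actually needed. The reference-reweighted loss needs none. If the success probabilities lie within a factor $K$ of one another, it beats success conditioning for every $\lambda\ge0$ once $\delta>\ln(K^2-K+1)$, and this margin is optimal for every $K$. The unweighted loss needs exactly $1/8$. A large margin suffices on every instance when $\lambda\ge1/8$, while for each positive $\lambda<1/8$ there is a three-action instance on which every margin fails.

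## 1 Introduction

Rollouts with binary outcomes can be used in two ways. One can imitate the successful rollouts, which never lowers the value of the policy that generated them (Russo, 2026). One can also train the policy to score successes above failures (Zhao et al., 2023; Rafailov et al., 2023). Practical objectives often add the two losses (Pang et al., 2024). For which hyperparameters is the sum better than imitation alone?

Sarangi and Sinha (2026, Theorem 3.2) gave a sufficient condition for contextual bandits. They take the SFT weight and the margin so large that every hinge between actions of positive quality is linear at the minimizer, which then has a closed form. The weight this requires grows with the ratio of the base value to the smallest positive success probability. A single poor action can therefore make it arbitrarily large, while the gain over SFT decays like $1/\lambda$. They also give counterexamples at small margins, but no general guarantee at smaller weights.

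We treat these weights. Some hinges now saturate, the closed form fails, and the two standard variants of the loss behave differently.

### 1.1 Our Contributions

Write $V^+$, $V_{\rm rw}$ and $V_{\rm unw}$ for the values of success conditioning and of the reweighted and unweighted minimizers. Let $K$ be the ratio of the largest to the smallest positive success probability. Section 2 gives the definitions.

**(1) No SFT threshold for the reweighted loss -** We bound $V_{\rm rw}-V^+$ from both sides for all $\lambda\ge0$ and $\delta>0$. In particular, $V_{\rm rw}\ge V^+$ whenever
$$e^\delta\ge\min\{K^2-K+1,\ K(1+1/\lambda)\}.$$

**(2) Optimal margins -** The quantity $K^2-K+1$ is the exact threshold for a guarantee that holds at all weights. For each fixed $\lambda$, the margin above is optimal up to an additive absolute constant.

**(3) A guarantee independent of the instance -** Every bandit satisfies $V_{\rm rw}\ge\bigl(1-\frac1{\lambda(e^\delta-1)}\bigr)V^+$ for all $\lambda,\delta>0$.

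**(4) A universal threshold for the unweighted loss -** For $\lambda>0$, sufficiently large margins give $V_{\rm unw}\ge V^+$ on every instance if and only if $\lambda\ge1/8$. For $\lambda>1/8$ we give an explicit margin and a gain proportional to the reward variance.

### 1.2 Related Work

**Learning from successes and failures.** Russo (2026) identifies success conditioning as a trust-region step, and Brun and Sun (2026) study its iteration. Arnal et al. (2025) analyze off-policy REINFORCE with a baseline, whose loss is linear in the log-probabilities and has no saturation.

The closest work is Sarangi and Sinha (2026), and we know of no later improvement of their theorem. Their explicit thresholds, uniform in the weight, are recalled in Section 3. We take from them the model, the reduction to actions of positive quality, the device of smoothing the hinge, and the monotonicity of the reweighted likelihood ratio in the reward. Our new steps are two estimates that control saturated hinges (Lemmas B.2 and B.4).

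**Hinge losses in ranking.** The unweighted loss comes from SLiC-HF (Zhao et al., 2023), and the reweighted hinge belongs to the family of Tang et al. (2024). Without the SFT term, both are bipartite ranking risks. Minimizers of the hinge ranking risk are known to tie items of different quality (Gao and Zhou, 2012; Uematsu and Lee, 2017). Our reweighted counterexamples use such ties to lose expected reward.

## 2 Preliminaries

**Contextual bandits -** The population losses separate over contexts, so we fix one context and omit it from the notation. The action set $\mathcal A$ is finite, action $a$ succeeds with probability $q_a$, and a policy $\pi$ has value $V_\pi=\sum_a\pi_aq_a$. The base policy $\pi_0$ has full support and value $V_0\in(0,1)$. Conditioning on success and on failure gives
$$\pi_a^+=\frac{\pi_0(a)q_a}{V_0},\qquad \pi_a^-=\frac{\pi_0(a)(1-q_a)}{1-V_0},\qquad V^+:=V_{\pi^+}.$$

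**Contrastive losses -** For $\lambda,\delta\ge0$, the loss is
$$\mathcal L(\pi)=\sum_{a,b}\pi_a^+\pi_b^-[\delta+u_b-u_a]_+-\lambda\sum_a\pi_a^+\ln\pi_a .$$
The scores are $u_a=\ln\pi_a$ for the unweighted loss and $u_a=\ln(\pi_a/\pi_0(a))$ for the reweighted loss. We call the minimizers $\pi_{\rm unw}$ and $\pi_{\rm rw}$.

Let $\mathcal A_+=\{a:q_a>0\}$. For $\lambda>0$, the minimizer means the limit of a minimizing sequence. Statements at $\lambda=0$ assume $\mathcal A_+=\mathcal A$ and apply to every minimizer with finite scores.

**Parameters of an instance -** Let $p=\pi_0(\cdot\mid\mathcal A_+)$, and put
$$m=\min_{\mathcal A_+}q,\quad M=\max q,\quad v=\mathbb E_p\,q,\quad K=\frac Mm,\quad K_+=\frac{\max\pi^+}{\min_{\mathcal A_+}\pi^+},\quad \Lambda=\frac{\lambda(1-V_0)}{\pi_0(\mathcal A_+)}.$$
Then $\Lambda\ge\lambda(1-v)$, and $v=V_0$ when all qualities are positive. If $m=M$, all policies supported on $\mathcal A_+$ have the same value. We therefore assume $m<M$, so that
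$$V^+-v=\operatorname{Var}_p(q)/v\ \ge\ \operatorname{Var}_{\pi^+}(q)>0 .$$

**Definition 2.1 (Compatible slopes).** A matrix $\theta\in[0,1]^{\mathcal A_+\times\mathcal A_+}$ is *compatible* with scores $u$ if $\theta_{ab}=1$ whenever $u_a-u_b<\delta$, and $\theta_{ab}=0$ whenever $u_a-u_b>\delta$.

**Lemma 2.2 (Stationarity).** *For $\lambda>0$, each loss has a unique minimizer, and its support is $\mathcal A_+$. For $\lambda\ge0$, a policy $\pi$ with support $\mathcal A_+$ is a minimizer if and only if some compatible $\theta$ satisfies*
$$\lambda(\pi_a-\pi_a^+)=\sum_{b\in\mathcal A_+}\bigl(\pi_a^+\pi_b^-\theta_{ab}-\pi_b^+\pi_a^-\theta_{ba}\bigr)\qquad(a\in\mathcal A_+).\tag{1}$$
*At $\lambda=0$, any such $\theta$ is compatible with every minimizer.*

From now on, sums run over $\mathcal A_+$. On this set $\pi^+$ has mass one and $\pi^-$ has mass at most one.

## 3 Main results

Sarangi and Sinha (2026, Theorem 3.2 and Appendix B) prove $V_{\rm rw}>V^+$ when
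$$\lambda\ge\max\Bigl\{2,\ \frac{2(V_0/m-\pi_0(\mathcal A_+))}{1-V_0}\Bigr\},\qquad e^\delta\ge3K.\tag{2}$$
They prove $V_{\rm unw}>V^+$ under the same conditions with $K_+$ in place of $K$. Theorems 3.1 and 3.4 cover strictly larger regions, whose conditions on $\lambda$ do not depend on the instance. Theorem 3.2 and Lemma 3.5 give the matching counterexamples. All proofs are in Appendix B.

### 3.1 $\pi_{\rm rw}$ dominates $\pi^+$ for every SFT weight

For $\delta>0$, put
$$x=1-e^{-\delta},\qquad y=1-\frac mM,\qquad t=\frac vM,\qquad \gamma=\frac{x}{1-m}.$$
If $\gamma\ge1$, let $\kappa_*=1$. Otherwise, let $\kappa_*$ be the unique root in $(0,1)$ of
$$t(1/\kappa-1)+\gamma\Lambda(1-\kappa)=(1-\gamma)(1-t).\tag{3}$$
Set $\rho=\kappa_*x/y$. Finally, define the margin $\delta_{\rm rw}$ by
$$e^{-\delta_{\rm rw}}=(1-\omega)\frac mM+\omega m,\qquad \omega=\frac{1-t}{\Lambda+1-t+t(1-m)/y}.\tag{4}$$

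**Theorem 3.1.** *For every $\lambda\ge0$ and $\delta>0$,*
$$\min\{\rho-1,\,1/\Lambda\}\,(V^+-v)\ \le\ V_{\rm rw}-V^+\ \le\ (V^+-v)/\Lambda,\tag{5}$$
*where $1/0=\infty$. The sign of $\rho-1$ is the sign of $\delta-\delta_{\rm rw}$. Hence $V_{\rm rw}\ge V^+$ for $\delta\ge\delta_{\rm rw}$, strictly for $\delta>\delta_{\rm rw}$. Moreover,*
$$e^{\delta_{\rm rw}}\le\min\{K^2-K+1,\ K(1+1/\lambda),\ 1/m\}.\tag{6}$$

When all qualities are positive, (5) says that contrastive training achieves at least $\min\{\rho,1+1/\Lambda\}$ times the improvement of SFT over the base policy. In the region (2), the closed form of Sarangi and Sinha attains the upper bound in (5).

### 3.2 Smaller margins can make $\pi_{\rm rw}$ worse than $\pi^+$

With two actions whose qualities lie in $(0,1)$, one has $V_{\rm rw}<V^+$ for all $\lambda\ge0$ and $\delta<\ln K$ (Sarangi and Sinha, 2026, Lemma 3.4). A third action nearly doubles the necessary margin when $K$ is large. By Theorem 3.1, further actions do not raise it again.

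**Theorem 3.2.** *Let $\delta>0$.*

1. *Fix $0<m<v<M<1$ with $\delta\le\ln(1/m)$, and let $\rho_0$ be the value of $\rho$ at $\lambda=0$. For every $\rho'>\rho_0$, some three-action instance with these parameters satisfies $V_{\rm rw}-v<\rho'(V^+-v)$ for all sufficiently small $\lambda\ge0$.*
2. *If $K>1$ and $e^\delta<K^2-K+1$, some three-action instance with ratio $K$ satisfies $V_{\rm rw}<V^+$ for all sufficiently small $\lambda\ge0$.*
3. *If $K>1$, $\lambda>0$ and $e^\delta<\frac K{64}\min\{K,1+1/\lambda\}$, some instance with ratio $K$ satisfies $V_{\rm rw}<V^+$.*

By item 1, formula (4) at $\lambda=0$ is the exact margin threshold for a guarantee at all weights, given $m$, $v$ and $M<1$.

### 3.3 $\pi_{\rm rw}$ nearly dominates $\pi^+$ on every instance

The ratio $K$ may be unknown or very large. The next result allows the margin to be chosen without it.

**Theorem 3.3.** *For all $\lambda\ge0$, $\delta>0$ and $c\in[0,1]$, we have $\pi_{\rm rw}(q>c)\ge\kappa_*\,\pi^+(q>c)$. In particular, if $\delta\ge\ln(1/m)$, the quality under $\pi_{\rm rw}$ stochastically dominates the quality under $\pi^+$. For all $\lambda,\delta>0$,*
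$$V_{\rm rw}\ge\Bigl(1-\frac1{\lambda(e^\delta-1)}\Bigr)V^+ .$$

### 3.4 $\pi_{\rm unw}$ dominates $\pi^+$ at large margins when $\lambda\ge1/8$

The unweighted scores need not be ordered by quality, so this loss requires a separate argument.

**Theorem 3.4.** *If $\lambda>1/8$ and $e^\delta\ge K_+\dfrac{1+\lambda}{\lambda-1/8}$, then*
$$V_{\rm unw}-V^+\ \ge\ \frac{V_0}{144\,\lambda}\operatorname{Var}_{\pi^+}(q)>0 .$$
*Furthermore, every instance has a finite $\delta^*$ such that $V_{\rm unw}>V^+$ for all $\lambda\ge1/8$ and $\delta\ge\delta^*$.*

The factor $K_+$ is necessary. For a uniform base policy the two losses coincide and $K_+=K$, so the two-action example above applies.

### 3.5 Below $1/8$, $\pi_{\rm unw}$ can be worse than $\pi^+$ at every margin

**Lemma 3.5.** *Fix $0<\lambda<1/8$. For all sufficiently small $\varepsilon>0$, the instance*
$$\pi_0=\bigl(\tfrac34-\varepsilon,\ \varepsilon,\ \tfrac14\bigr),\qquad q=\bigl(\tfrac43\varepsilon^2,\ \tfrac12\varepsilon,\ \varepsilon\bigr)$$
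*satisfies $V_{\rm unw}<V^+$ for every $\delta\ge0$.*

In this instance the middle action pushes the worst one down until the hinge favoring the best action over the worst saturates. Between those two actions, only the wrongly ordered comparisons remain active. They remove probability from the best action.

## 4 Conclusion

Contrastive training does not need a dominant SFT term to beat success conditioning. With reference reweighting, a margin above $\ln(K^2-K+1)$ works at every weight. Without reweighting, a weight of $1/8$ and a large margin suffice. Neither threshold can be lowered.

### AI use statement

This paper was written by an AI system. The proofs have not been refereed or machine-checked.

## A Limitations

**Population and bandit setting.** We study exact minimizers over unrestricted policies, without sampling or optimization error. The comparison with success conditioning fails in general finite-horizon MDPs (Sarangi and Sinha, 2026, Lemma 3.7).

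**Scope of optimality.** Our thresholds are optimal in the worst case, and a particular instance may need less. At a fixed positive weight, we determine the reweighted margin only up to an additive constant. We do not claim that the constant $144$, or the dependence of the unweighted margin on $\lambda$, is optimal. Inside the region (2), the known closed form gives the gain exactly and can exceed our lower bounds.

## B Proofs of technical results

### B.1 Proofs of preliminary lemmas

**Proof of Lemma 2.2.** Let $\mathcal L_+$ be the loss with all sums restricted to $\mathcal A_+$. Dropping nonnegative hinges gives
$$\mathcal L(\pi)\ge\mathcal L_+(\pi(\cdot\mid\mathcal A_+))-\lambda\ln\pi(\mathcal A_+).$$
For a fixed positive conditional policy, the dropped hinges vanish as $\pi(\mathcal A_+)\to1$. So the two infima agree. For $\lambda>0$, a minimizing sequence has $\pi(\mathcal A_+)\to1$, and its conditional policies form a minimizing sequence for $\mathcal L_+$.

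On $\mathcal A_+$ write $\pi_a\propto c_ae^{u_a}$, with $c=1$ for the unweighted loss and $c=p$ for the reweighted loss. Up to a constant, $\mathcal L_+$ equals
$$\Phi(u)=\sum_{a,b}\pi_a^+\pi_b^-[\delta+u_b-u_a]_++\lambda\Bigl(\ln\sum_ac_ae^{u_a}-\sum_a\pi_a^+u_a\Bigr).$$
The term in parentheses is strictly convex modulo constants and is at least $\ln\min c+(\min\pi^+)(\max u-\min u)$. For $\lambda>0$, therefore, $\Phi$ has a unique minimizer modulo constants, and minimizing sequences converge to it. By the sum rule for subdifferentials, (1) is the condition $0\in\partial\Phi(u)$.

If $\lambda=0$ and $\theta$ satisfies (1), then every score vector $u'$ satisfies
$$\Phi(u')\ge\sum_{a,b}\pi_a^+\pi_b^-\theta_{ab}(\delta+u'_b-u'_a)=\delta\sum_{a,b}\pi_a^+\pi_b^-\theta_{ab}.$$
Equality holds exactly when $\theta$ is compatible with $u'$ on the columns with $\pi_b^->0$. This proves the last claim. Columns with $\pi^-_b=0$ do not enter (1), and in that claim they are understood to be chosen anew for each minimizer. ∎

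For the reweighted policy, write
$$\ell_a=q_a/v,\qquad r_a=\pi_{\rm rw}(a)/p_a,\qquad h=r-\ell,\qquad \eta=1-\theta .$$
Thus $\pi_a^+=p_a\ell_a$, and the scores are $\ln r_a$ up to a constant. Since $\ell_aq_b=\ell_bq_a$, equation (1) becomes
$$\Lambda p_ah_a=p_a(\ell_a-1)-\sum_bF_{ab}+\sum_bF_{ba},\qquad F_{ab}:=p_ap_b\ell_a(1-q_b)\eta_{ab}\ge0.\tag{7}$$

**Lemma B.1 (Monotone slopes).** *Let $\delta>0$ and $\lambda\ge0$, and fix a reweighted minimizer. There are an ordering of $\mathcal A_+$ and a compatible $\theta$ satisfying (1) such that $q_a$, $r_a$ and each column $a\mapsto\eta_{ab}$ are nondecreasing.*

**Proof.** Put $A_a=\sum_b\pi_b^+\theta_{ba}$ and $B_a=\sum_b\pi_b^-\theta_{ab}$. Equation (1) reads
$$\lambda(r_a/\ell_a-1)=B_a-(\pi_a^-/\pi_a^+)A_a,\tag{8}$$
and $\pi_a^-/\pi_a^+$ is strictly decreasing in $q_a$.

First let $\lambda>0$. Replace $[z]_+$ by $\tau\ln(1+e^{z/\tau})$. This changes $\Phi$ by at most $\tau\ln2$, so the smoothed minimizers $u^\tau$ converge to $u$, modulo constants, as $\tau\downarrow0$. They satisfy (8) with
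$$\theta^\tau_{ab}=\bigl(1+e^{(u_a^\tau-u_b^\tau-\delta)/\tau}\bigr)^{-1}.$$

Suppose $q_a\ge q_{a'}$ but $u_a^\tau<u_{a'}^\tau$. Then $B_a\ge B_{a'}$ and $A_a\le A_{a'}$, so (8) gives $r^\tau_a/\ell_a\ge r^\tau_{a'}/\ell_{a'}$. Hence $r_a^\tau\ge r_{a'}^\tau$, a contradiction. Thus $q_a\ge q_{a'}$ implies $u^\tau_a\ge u^\tau_{a'}$ and $\theta^\tau_{ab}\le\theta^\tau_{a'b}$ for all $b$. These inequalities persist in the limit, and any subsequential limit of $\theta^\tau$ is compatible with $u$ and satisfies (1).

Now let $\lambda=0$. Take weights $\lambda_j\downarrow0$, with minimizers $u^j$ and slopes as above. Pass to a subsequence on which the slopes converge to some $\theta$ and the signs of all $u_a^j-u_b^j-\delta$ are constant. The limit satisfies (1) at $\lambda=0$, has monotone columns, and is compatible with each $u^j$. By Lemma 2.2, its columns with $\pi^-_b>0$ are compatible with the given minimizer $u$. On the remaining columns, set $\theta_{ab}=\mathbf 1\{u_a-u_b\le\delta\}$.

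Suppose $q_a>q_{a'}$ and $u_a<u_{a'}$. Compatibility gives $B_a\ge B_{a'}$, $A_a\le A_{a'}$ and $A_{a'}\ge\pi^+_{a'}>0$. The right side of (8) is then strictly larger at $a$ than at $a'$, although both vanish. So sorting by $q$, with ties broken by $r$, makes $q$, $r$ and all columns of $\eta$ nondecreasing. ∎

### B.2 Auxiliary lemmas

An *upper set* is a nonempty final segment of the ordering in Lemma B.1. Every nonnegative nondecreasing function is a nonnegative combination of indicators of upper sets contained in its support.

**Lemma B.2 (Mass of upper sets).** *Every upper set $U$ satisfies $\pi_{\rm rw}(U)\ge\kappa_*\pi^+(U)$.*

**Proof.** Choose an upper set $U$ minimizing $\kappa=\pi_{\rm rw}(U)/\pi^+(U)$. We may assume $\kappa<1$. Put
$$P=p(U),\qquad \alpha=\pi^+(U),\qquad Z=\sum_{a\in U,\,b\notin U}p_ap_b\ell_a\eta_{ab}.$$
The numbers $p_a(r_a-\kappa\ell_a)$ have nonnegative sum over every upper set and zero sum over $U$. Since the columns of $\eta$ are nondecreasing,
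$$\sum_{a\in U}p_a(r_a-\kappa\ell_a)(1-x\eta_{ab})\le0\qquad\text{for every }b.$$

For $a\in U$ and $b\notin U$ we have $r_b\le r_a(1-x\eta_{ab})$. Indeed, $r_b\le r_a$ by the ordering, and $\eta_{ab}>0$ forces $r_b\le(1-x)r_a$. Therefore
$$P(1-\kappa\alpha)=\sum_{a\in U,\,b\notin U}p_ap_br_b\le\kappa\sum_{a\in U,\,b\notin U}p_ap_b\ell_a(1-x\eta_{ab})=\kappa\bigl(\alpha(1-P)-xZ\bigr).$$
This simplifies to $P/\kappa\le\alpha-xZ$.

Summing (7) over $U$ gives $\Lambda(\kappa-1)\alpha\ge\alpha-P-(1-m)Z$. Eliminating $Z$ and writing $t'=P/\alpha$, we obtain
$$t'(1/\kappa-1)+\gamma\Lambda(1-\kappa)\le(1-\gamma)(1-t').$$
Here $1/t'$ is the $p$-average of $\ell$ over an upper set, so $t\le t'\le1$. The left side is positive, which forces $\gamma<1$. The inequality then remains true with $t$ in place of $t'$. The left side of (3) decreases strictly in $\kappa$, so $\kappa\ge\kappa_*$. ∎

**Lemma B.3.** *Let $\xi\ge0$ and $\vartheta\in[0,1]$ be random variables on a finite space, with $\mathbb E\xi=1$. Put $s=\mathbb E[\vartheta\xi]$. For every $\varepsilon\in(0,1]$,*
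$$\mathbb E[\vartheta\xi(1-\xi)]\le\varepsilon s(1-s)+\frac{(1-\varepsilon)^2}{4\varepsilon}\operatorname{Var}\xi .$$

**Proof.** The right side is nonnegative, so we may assume $k:=\mathbb E\vartheta>0$. By Cauchy–Schwarz, the left side is at most $s-s^2/k=s(k-s)/k$. We may thus assume $s<k$, which forces $k<1$.

We have $\operatorname{Cov}(\vartheta,\xi)=s-k$ and $\operatorname{Var}\vartheta\le k(1-k)$. Hence $\operatorname{Var}\xi\ge(k-s)^2/(k(1-k))$, and the right side is at least
$$\frac{\varepsilon s(k-s)}k+\frac1k\Bigl(\varepsilon s^2(1-k)+\frac{(1-\varepsilon)^2(k-s)^2}{4\varepsilon(1-k)}\Bigr).$$
By the AM–GM inequality, the term in parentheses is at least $(1-\varepsilon)s(k-s)$. ∎

**Lemma B.4 (Gain at weight $1/8$).** *Let $\lambda>0$, and suppose that a probability vector $\pi$ on $\mathcal A_+$ and a matrix $\theta$ with entries in $[0,1]$ satisfy (1). Suppose $\mathcal A_+=T\sqcup W$, with $T\ne\emptyset$, and $W_1\subseteq W$ satisfy:*

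- *(a) $\theta_{ab}=1$ whenever $b\in T$;*
- *(b) $\theta_{ab}=1$ whenever $a\in W$ and $b\in W_1$;*
- *(c) $\theta_{ab}=0$ whenever $a\in T$ and $b\in W\setminus W_1$;*
- *(d) $\lambda_b:=\lambda(1-\pi_b/\pi_b^+)\ge1/8$ for every $b\in W$.*

*Then $\lambda(V_\pi-V^+)\ge\frac{V_0}{144}\operatorname{Var}_{\pi^+}(q)$.*

**Proof.** Put
$$\alpha=\pi^+(T),\quad\beta=1-\alpha,\quad P=\pi^-(T),\quad P_1=\pi^-(W_1),\quad N=P+\tfrac18,\quad w=\frac{\alpha V_0}{1-V_0}.$$
Let $\mathbb E$ denote expectation over $a\sim\pi_0(\cdot\mid T)$. Define
$$\mu=\mathbb Eq=\frac w{w+P},\qquad \xi_a=q_a/\mu,\qquad \nu=\operatorname{Var}\xi.$$
Then $\pi_a^+=\alpha\,\pi_0(a\mid T)\,\xi_a$ on $T$.

*Step 1: an identity for the gain.* By (a), for $a\in T$ the right side of (1) is $\pi_a^+\bigl(P+\sum_{b\in W}\pi_b^-\theta_{ab}\bigr)-\pi_a^-$. Also,
$$\sum_{a\in T}\pi_a^+(q_a-\mu)=\alpha\mu\nu,\qquad \sum_{a\in T}\pi_a^-(q_a-\mu)=-w\mu\nu .$$
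Since $V_\pi-V^+=\sum_a(\pi_a-\pi^+_a)(q_a-\mu)$, it follows that
$$\lambda(V_\pi-V^+)=\mu\nu(\alpha P+w)-\sum_{b\in W}\pi_b^-X_b+\sum_{b\in W}\lambda_b\pi_b^+(\mu-q_b),\tag{9}$$
where $X_b=\alpha\mu\,\mathbb E[\theta_{ab}\xi_a(1-\xi_a)]$. We also record that
$$\sum_{a\in T}\pi_a^+(q_a-\mu)^2=\alpha\mu\,\mathbb E[q(\xi-1)^2]\le\alpha\mu\nu.\tag{10}$$
If $W$ is empty, then $\alpha=1$ and $w\ge V_0$, so (9) and (10) prove the lemma. Assume from now on that $W\neq\emptyset$.

*Step 2: balance on $W$.* For $b\in W$, put $S_b=\sum_{a\in T}\pi_a^+\theta_{ab}\in[0,\alpha]$ and $N_b=P+\lambda_b\ge N$. By (a) and (b), equation (1) at $b$ gives $(N_b+P_1)\pi_b^+\le\pi_b^-(S_b+\beta)$. In particular $\pi_b^->0$, so $P<1$. With $L_b=\pi_b^+/\pi_b^-$,
$$(N_b+P_1)L_b\le S_b+\beta.\tag{11}$$

Write $\langle f_b\rangle=\sum_{b\in W}\pi_b^-f_b$. When (1) is summed over $W$, the internal terms cancel and leave
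$$J:=\langle S_b\rangle=\langle N_bL_b\rangle\ge N\beta .$$
By (c), $S$ vanishes outside $W_1$. Hence $J\le P_1\alpha$ and $J^2\le P_1\langle S_b^2\rangle$. Combining $N\beta\le P_1\alpha\le(1-P)\alpha$ with (11) gives
$$\sigma_b:=NL_b/\alpha\in(0,1],\qquad \alpha\ge8N/9\ge1/9.\tag{12}$$

Now multiply (11) by $\pi_b^-N_bL_b$ and sum:
$$\langle N_b^2L_b^2\rangle+P_1\langle N_bL_b^2\rangle\le\langle N_bL_bS_b\rangle+\beta J\le\tfrac12\langle N_b^2L_b^2\rangle+\Bigl(\tfrac12+\frac{P_1}N\Bigr)\langle S_b^2\rangle .$$
Since $N_b\ge N$, this implies $N\langle N_bL_b^2\rangle\le\langle S_b^2\rangle$. Consequently,
$$\langle S_b(1-S_b/\alpha)\rangle\le\sum_{b\in W}\pi_b^+N_b(1-\sigma_b)\le8N\sum_{b\in W}\lambda_b\pi_b^+(1-\sigma_b).\tag{13}$$
The last step uses $N_b\le(1+8P)\lambda_b=8N\lambda_b$, which follows from (d).

*Step 3: bounding the terms $X_b$.* Put $z=w/(1-P)$ and $\varepsilon=(8N+\frac72z)^{-1}$. Since $16P(1-P)\le1+8P$,
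$$\frac{(1-\varepsilon)^2}{4\varepsilon}=\frac{\varepsilon^{-1}+\varepsilon-2}4\le\frac{16P^2}{1+8P}+\frac{7z}8\le\frac{P+7w/8}{1-P}.$$
Apply Lemma B.3 to each column $\vartheta=\theta_{\cdot b}$, for which $s=S_b/\alpha$. Using (13) and $\pi^-(W)\le1-P$, we get
$$\sum_{b\in W}\pi_b^-X_b\le\alpha\mu\nu\Bigl(P+\frac{7w}8\Bigr)+\varepsilon\sum_{b\in W}\lambda_b\pi_b^+\cdot8N\mu(1-\sigma_b).\tag{14}$$

We claim that
$$8N\mu(1-\sigma_b)\le(8N+3z)(\mu-q_b).\tag{15}$$
Write $\sigma=\sigma_b$. The odds $q_b/(1-q_b)$ equal $w\sigma/N$, so
$$\mu-q_b=\mu\,\frac{N-\sigma P}{N+w\sigma}\in(0,1].$$
Thus (15) is equivalent to
$$8N(1-\sigma)\bigl(N+(1-P)z\sigma\bigr)\le(8N+3z)(N-\sigma P).$$
The terms without $z$ compare correctly because $P\le N$. For the coefficients of $z$, use $1\ge4\sigma(1-\sigma)$ to obtain
$$3(N-\sigma P)=\tfrac38\bigl(1+8P(1-\sigma)\bigr)\ge\tfrac38(4+8P)\,\sigma(1-\sigma)\ge8N(1-P)\,\sigma(1-\sigma).$$
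The last inequality holds because $\frac38(4+8P)-(1+8P)(1-P)=\frac12(1-4P)^2$. This proves (15).

*Step 4: the variance bound.* Substituting (14) and (15) into (9), and using $\alpha\le1$, gives
$$\lambda(V_\pi-V^+)\ge\frac w8\,\alpha\mu\nu+\frac z{16N+7z}\sum_{b\in W}\lambda_b\pi_b^+(\mu-q_b).$$
By (12), $z\ge w\ge\frac{8NV_0}{9(1-V_0)}$. Hence $w/8\ge V_0/72$ and $z/(16N+7z)\ge V_0/18$. Finally, (10), (d) and $0<\mu-q_b\le1$ give
$$\lambda(V_\pi-V^+)\ge\frac{V_0}{144}\sum_a\pi_a^+(q_a-\mu)^2\ge\frac{V_0}{144}\operatorname{Var}_{\pi^+}(q).\qquad∎$$

### B.3 Proofs concerning comparisons of $\pi^+$, $\pi_{\rm rw}$ and $\pi_{\rm unw}$

**Proof of Theorem 3.1.** For a function $f$ on $\mathcal A_+$, put $\mathcal E(f)=\sum_{a,b}F_{ab}(f_a-f_b)$. By (7),
$$\mathcal E(f)=\mathbb E_p[(\ell-1)f]-\Lambda\,\mathbb E_p[hf].\tag{16}$$
If $F_{ab}>0$, then $r_a>r_b$ and so $\ell_a\ge\ell_b$. Hence $\mathcal E(\ell)\ge0$.

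Fix $b$, and let $U$ be an upper set on which $\eta_{ab}>0$. For $a\in U$ we have $r_a-r_b\ge xr_a$ and $\ell_a-\ell_b\le y\ell_a$. Lemma B.2 therefore gives
$$\sum_{a\in U}p_a(r_a-r_b)\ge x\,\pi_{\rm rw}(U)\ge x\kappa_*\pi^+(U)\ge\rho\sum_{a\in U}p_a(\ell_a-\ell_b).$$
The function $a\mapsto\ell_a\eta_{ab}$ is a nonnegative combination of indicators of such sets. Take this combination, multiply by $p_b(1-q_b)$, and sum over $b$. The result is $\mathcal E(r)\ge\rho\,\mathcal E(\ell)$, that is,
$$\mathcal E(h)\ge(\rho-1)\,\mathcal E(\ell).\tag{17}$$

Let $\nu_0=\operatorname{Var}_p(\ell)$ and
$$g=\frac{V_{\rm rw}-V^+}{V^+-v}=\frac{\mathbb E_p[h(\ell-1)]}{\nu_0}.$$
Cauchy–Schwarz gives $\mathbb E_ph^2\ge g^2\nu_0$. So (16) yields
$$\mathcal E(\ell)=\nu_0(1-\Lambda g),\qquad \mathcal E(h)\le g\,\nu_0(1-\Lambda g).$$
The first identity shows that $\Lambda g\le1$. If $\Lambda g<1$, then (17) gives $g\ge\rho-1$. This proves (5).

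Next we determine the sign of $\rho-1$. Put
$$x_*=1-e^{-\delta_{\rm rw}}=(1-\omega)y+\omega(1-m)\in[y,1-m].$$

- If $x<y$, then $x<x_*$ and $\rho<1$.
- If $y\le x<1-m$, then $\rho-1$ has the sign of the left side minus the right side of (3) at $\kappa=y/x$. After multiplication by $1-m$, this difference is
$$(x-y)\bigl(\Lambda+t(1-m)/y\bigr)-(1-t)(1-m-x),$$
which is a positive multiple of $x-x_*$.
- If $x\ge1-m$, then $\rho=x/y\ge1$ and $x\ge x_*$. Since $\omega<1$, each inequality is an equality exactly when $x=y=1-m$.

It remains to prove (6). By (4), $e^{-\delta_{\rm rw}}\ge m$ and
$$Ke^{-\delta_{\rm rw}}=1-\omega(1-M).$$
From $\Lambda\ge\lambda(1-v)\ge\lambda(1-t)$ we get $\omega\le1/(1+\lambda)$, which gives the bound $K(1+1/\lambda)$. From $\Lambda\ge0$ and $t\ge1/K$ we get
$$\omega\le\frac{(K-1)^2}{(K-1)^2+K(1-m)}\le\frac{(K-1)^2}{(1-m)(K^2-K+1)}.$$
Since $1-M\le1-m$, it follows that $Ke^{-\delta_{\rm rw}}\ge K/(K^2-K+1)$. ∎

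**Proof of Theorem 3.3.** Each nonempty set $\{q>c\}$ is an upper set, so Lemma B.2 gives the first claim. If $\delta\ge\ln(1/m)$, then $\gamma\ge1$ and $\kappa_*=1$. Integrating over $c$ gives $V_{\rm rw}\ge\kappa_*V^+$ in all cases. When $\kappa_*<1$ and $\lambda>0$, equation (3), together with $\gamma\ge x$ and $\Lambda\ge\lambda(1-t)$, gives
$$1-\kappa_*\le\frac{(1-\gamma)(1-t)}{\gamma\Lambda}\le\frac{1-x}{x\lambda}=\frac1{\lambda(e^\delta-1)}.\qquad∎$$

**Proof of Theorem 3.4.** Let $\pi=\pi_{\rm unw}$ and $u=\ln\pi$, and take $\theta$ from Lemma 2.2. Define
$$T=\{a:u_a>\max u-\delta\},\qquad W=\mathcal A_+\setminus T,\qquad W_1=\{b\in W:u_b>\max\nolimits_Wu-\delta\}.$$
Compatibility gives (a) and (b) of Lemma B.4. It also gives (c), because $u_a>\max_Wu\ge u_b+\delta$ for $a\in T$ and $b\in W\setminus W_1$.

By (1), $\pi_a\le(1+1/\lambda)\pi_a^+$ for every $a$. For $b\in W$, therefore,
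$$\pi_b\le e^{-\delta}\max\pi\le e^{-\delta}(1+1/\lambda)K_+\pi_b^+ .$$
Under the stated margin condition, $\lambda_b\ge\lambda-e^{-\delta}(1+\lambda)K_+\ge1/8$. This is (d), and Lemma B.4 proves the first claim.

For the second claim, the margin $\ln(16K_+/7)$ works for all $\lambda\ge1$. Suppose no threshold works for all $\lambda\in[1/8,1]$. Then there are $\lambda_j\in[1/8,1]$ and $\delta_j\to\infty$ whose minimizers have value at most $V^+$. Pass to a subsequence on which $T$ and $W_1$ are constant and the weights, policies and slopes converge.

The limit $(\lambda,\pi,\theta)$ satisfies (1) and (a)–(c). Each probability on $W$ is at most $e^{-\delta_j}$ along the sequence, so $\pi$ vanishes on $W$ and $\lambda_b=\lambda\ge1/8$. Lemma B.4 gives $V_\pi>V^+$, a contradiction. ∎

### B.4 Counterexamples

**Proof of Theorem 3.2.** Put $D=e^\delta$. For three actions with $0<q_1<q_2<q_3<1$, consider the policy with likelihood ratios
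$$r=(R/D,\,R,\,R),\qquad R=(1-xp_1)^{-1}.\tag{18}$$
Compatibility leaves $\eta_{21},\eta_{31}\in[0,1]$ free and sets all other entries of $\eta$ to zero. The equations (7) sum to zero, so it suffices to solve them at $a=2,3$. They have a solution with $\eta_{21},\eta_{31}\in(0,1)$ if
$$0<\ell_a-1-\Lambda(R-\ell_a)<p_1\ell_a(1-q_1)\qquad(a=2,3).\tag{19}$$
By Lemma 2.2, (19) implies that (18) is the unique minimizer. This includes $\lambda=0$, since slopes in $(0,1)$ force $u_2-u_1=u_3-u_1=\delta$.

*Item 1.* Put $p_*=(1-t)/(1-m)$. Since $M<1$, we have $p_*<(M-v)/(M-m)$. Choose $p_1$ strictly between these two numbers, and take $q=(m,v+\varepsilon,M)$. For small $\varepsilon>0$ there are $p_2,p_3>0$ that make $p$ a probability vector with $\mathbb E_pq=v$. As $\varepsilon\to0$, they satisfy $p_3(M-v)\to p_1(v-m)$.

At $\lambda=0$, condition (19) holds for $a=3$ because $p_1>p_*$, and for $a=2$ because $\varepsilon$ is small. So it holds for all sufficiently small $\lambda\ge0$. For those weights,
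$$V_{\rm rw}-v=\frac{xp_1(v-m)}{1-xp_1}.$$
Meanwhile $V^+-v\to p_1(v-m)(M-m)/v$ as $\varepsilon\to0$. Letting $\varepsilon\to0$ and then $p_1\downarrow p_*$, we obtain
$$\frac{V_{\rm rw}-v}{V^+-v}\longrightarrow\frac xy\cdot\frac t{1-xp_*}.$$
For $\Lambda=0$ and $\gamma\le1$, the definition of $\kappa_*$ gives $\kappa_*=t/(1-xp_*)$. The limit is therefore $\rho_0$.

*Item 2.* Take $M=Km$ and $v=m(1+m)$, and let $m\to0$. At $\lambda=0$ we have $\omega\to(K-1)^2/(K^2-K+1)$, so $e^{\delta_{\rm rw}}\to K^2-K+1$. For small $m$, then, $\delta<\delta_{\rm rw}\le\ln(1/m)$ and $\rho_0<1$. Apply item 1 with $\rho'=1$.

*Item 3.* If $D<K$, use the two-action result stated in Section 3.2. Otherwise, put $n=\min\{K/2,1/\lambda\}$. The hypothesis forces $\lambda<1$, so $\min\{K,1+1/\lambda\}\le2n$. Hence
$$n>32,\qquad 2n\le K\le D<nK/32 .$$
Set $\ell=(n/K,\,2,\,n)$ and $P=\frac1n-\frac1{2D}$, and define
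$$p_1=1-P,\qquad p_3=\frac{1-p_1\ell_1-2P}{n-2},\qquad p_2=P-p_3 .$$
Then $\mathbb E_p\ell=1$ and $(n-2)p_3>1/4$. Also $(n-2)p_2=p_1n/K-n/(2D)>0$. Take $q=v\ell$, with $v>0$ small.

In (18) we have $1/R=1/n+(\frac12-P)/D$. Hence $2n/3\le R<n$ and
$$\frac{n^2}{4D}\le n-R=\frac{nR(\frac12-P)}D<\frac{n^2}{2D}.$$
Since $\Lambda\le1/n$, the middle term of (19) at $a=2$ lies in $(0,1)$, while $p_1\ell_2>1$. At $a=3$ it is positive and at most
$$n-1+\frac{n-R}n<n-1+\frac n{2D}=p_1\ell_3 .$$
These bounds do not depend on $v$, so (19) holds when $v$ is small enough. Finally,
$$\frac{V_{\rm rw}-V^+}v=\sum_ap_ah_a(\ell_a-2)\le2\ell_1-(n-2)p_3(n-R)\le\frac{2n}K-\frac{n^2}{16D}<0 .\qquad∎$$

**Proof of Lemma 3.5.** All error terms below may depend on $\lambda$ but not on $\delta$. Let $\pi=\pi_{\rm unw}$ and $Z=V_0(1-V_0)$. Up to errors $O(\varepsilon^3)$,
$$Z\pi_1^+=\varepsilon^2,\quad Z\pi_2^+\pi_1^-=\tfrac38\varepsilon^2,\quad Z\pi_1^+\pi_2^-=0,\quad Z\pi_1^+\pi_3^-=\tfrac14\varepsilon^2,\quad Z(\pi_3^+\pi_2^--\pi_2^+\pi_3^-)=\tfrac18\varepsilon^2 .$$
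Both $\pi_1^+$ and $\pi_2^+$ are $O(\varepsilon)$, and $\pi_a\le(1+1/\lambda)\pi_a^+$ by (1). For small $\varepsilon$, action 3 therefore has the strictly largest score, so $\theta_{13}=\theta_{23}=1$.

Suppose $\theta_{31}>0$. Then $u_2-u_1<u_3-u_1\le\delta$, so $\theta_{21}=1$. Equation (1) at action 1 gives
$$\lambda Z\pi_1^+\ge\lambda Z(\pi_1^+-\pi_1)\ge Z\bigl(\pi_2^+\pi_1^--\pi_1^+\pi_2^--\pi_1^+\pi_3^-\bigr)=\tfrac18\varepsilon^2+O(\varepsilon^3).$$
This is impossible for $\lambda<1/8$ and small $\varepsilon$. Hence $\theta_{31}=0$, and (1) at action 3 gives
$$\lambda Z(\pi_3-\pi_3^+)\le Z\bigl(\pi_3^+\pi_2^--\pi_2^+\pi_3^--\pi_1^+\pi_3^-\bigr)=-\tfrac18\varepsilon^2+O(\varepsilon^3).$$
Since
$$V_{\rm unw}-V^+=(\pi_3-\pi_3^+)(q_3-q_2)+(\pi_1^+-\pi_1)(q_2-q_1),$$
we conclude that
$$\lambda Z(V_{\rm unw}-V^+)\le\tfrac12\bigl(\lambda-\tfrac18\bigr)\varepsilon^3+O(\varepsilon^4)<0$$
for all sufficiently small $\varepsilon$, simultaneously for all $\delta\ge0$. ∎
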